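# The asymptotically optimal cost of mode detection under slow Markov switching and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the regulation of a discrete-time switched linear system whose state is measured but whose active mode is not. We determine how much quadratic cost must be spent on detecting the mode when switches are rare. The noise is white and Gaussian, the modes are stabilizable with distinct optimal gains, and the switching signal is a Markov chain in which every switch has probability of order $1/\tau$. A switch is *silent* if it leaves the optimal closed loop of the old mode unchanged. If no switch is silent, the least excess cost over all causal controllers is of order $\ln\tau/\tau$ as $\tau\to\infty$. When each optimal gain gives the modes distinct closed loops, we find its exact asymptotics and show that probing cannot improve them. If some switch is silent, the least excess cost is asymptotic to $\kappa/\sqrt\tau$. The constant $\kappa$ is determined by static testing problems, and is explicit when at most one silent switch leaves each mode. The upper bounds come from a controller that alternates between regulation and mode detection, with gains computed from sufficiently accurate pre-collected data.

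## I. Introduction

A controller for a switched system with an unobserved switching signal has two tasks. It must regulate the state, and it must work out which mode is active. Both tasks use the same input. Eising, Liu, Martínez and Cortés [1] handle them in alternation, using data collected from each mode beforehand. They prove practical stability under bounded noise, provided that the detection phases are short, infrequent and free of switches. They leave open how to design detection inputs under noise and how to cope with switches during detection. They also observe that a switch may go unnoticed when the old gain keeps working. This does not harm stability, but it can harm performance. These points lead to a basic question: what is the least that *any* controller must pay for mode detection, and can an alternating design achieve it? We study this question for quadratic cost, Gaussian noise and slow Markov switching.

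*Literature review:* When a Markov switching signal is observed, the optimal controller is given by coupled Riccati equations [2], and regret bounds are available for unknown modes [3]. When the signal is hidden, one faces a dual control problem that is regarded as intractable [4]. Work on it has addressed stabilizability [5]–[7] or optimization over linear controllers [8]. The data-driven designs in [1], [9] also aim at stability. For piecewise constant unknown dynamics with $S$ switches in $T$ steps, [10] obtains regret $\tilde O(\sqrt{ST})$, which is an excess cost of order $\tau^{-1/2}$ up to logarithms. That result needs no list of modes, but it assumes that a stabilizing gain is supplied at every time. Detection-based policies for Markov decision processes with a change are studied in [11], [12]. We are not aware of a published result that determines the asymptotics of the optimal cost in our setting.

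Several of our tools come from sequential analysis. For uncontrolled observations, Khasminskii and Zeitouni [13] found the exact $\ln\tau/\tau$ asymptotics of the error in filtering a slow chain. Our first lower bound adapts Lai's change of measure [14], and our detector is a window-limited likelihood test [15]. For silent switches we use Shiryaev's statistic [16] and open-ended tests [17]. The idea of spending a sampling budget on many very short tests is due to Assaf [18] and Assaf and Ritov [19], who studied the drift of a Brownian motion. That a better model can hide behind the optimal feedback of a worse one is classical in adaptive control [20], as is trying gains in a fixed order [21].

*Statement of contributions:* We consider stabilizable modes with distinct optimal gains, where every switch has probability of order $1/\tau$. As $\tau\to\infty$, one algebraic condition decides the optimal excess cost.

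1. If no switch is silent, the optimal excess cost is of order $\ln\tau/\tau$. If, in addition, each optimal gain gives the modes distinct closed loops, we obtain its exact asymptotics. They are attained without probing, so input design has no first-order value. A switch is allowed to destabilize the loop, and in that case the coefficient of $\ln\tau/\tau$ can fail to converge.
2. If some switch is silent, $\sqrt\tau$ times the optimal excess cost has a positive limit. We express the limit through testing problems that involve no dynamics. We evaluate it in closed form when at most one silent switch leaves each mode.
3. The lower bounds cover all causal controllers, including randomized ones that know the modes exactly. The upper bounds come from an alternating controller that tolerates switches at any time. Its gains and detector may use estimates whose squared error is of smaller order than the optimal excess cost. Its probing schedules are design parameters chosen for the true modes.

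Our noise and switching models differ from those of [1], so these results do not imply the worst-case guarantee given there.

## II. Problem formulation

Consider a switched linear system with modes $\mathcal P=\{1,\dots,p\}$, $p\ge2$,

$$x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0$ is fixed. We write $z_t=(x_t,u_t)$ and $\Theta_i=[A_i\ B_i]$. A switch occurs at time $t$ if $\sigma_t\ne\sigma_{t-1}$.

**Assumption 1 (Noise and switching).** The $w_t$ are independent with law $\mathrm N(0,I_n)$. The signal $\sigma$ is a stationary Markov chain, independent of $w$, that jumps from $i$ to $j\neq i$ with probability $q_{ij}/\tau$. All $q_{ij}$ are fixed and positive.

The stationary law $\nu$ of the chain does not depend on $\tau$. Throughout, $\tau$ is large, $L=\ln\tau$ and $H=\lceil L^2\rceil$. Time intervals consist of integers. The letters $c,C$ denote positive constants that do not depend on $\tau$ or on time.

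A *controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. Given $Q,R\succ0$, its cost is

$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,[x_t^\top Qx_t+u_t^\top Ru_t].$$

For mode $i$, let $P_i$ be the stabilizing solution of the Riccati equation, and put

$$\Psi_i=R+B_i^\top P_iB_i,\qquad K_i=-\Psi_i^{-1}B_i^\top P_iA_i,\qquad J_i=\operatorname{tr}P_i .$$

**Assumption 2 (The modes).** Each pair $(A_i,B_i)$ is stabilizable, and the gains $K_1,\dots,K_p$ are distinct.

The *excess cost* of a controller is $\mathcal E=J-\sum_i\nu_iJ_i$. Let $\mathcal E^*(\tau)$ be its infimum over all controllers, which may depend on all parameters of the problem.

**Problem 1 (Optimal cost of mode detection).** Determine the asymptotics of $\mathcal E^*(\tau)$ as $\tau\to\infty$, and find a controller that attains them.

Define the *loss* $\ell_i(x,u)=(u-K_ix)^\top\Psi_i(u-K_ix)$, and write $\ell(t)=\ell_{\sigma_t}(z_t)$. With $x^+=A_ix+B_iu+w$, the Riccati equation reads

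$$x^\top Qx+u^\top Ru+\mathbb E\,[x^{+\top}P_ix^+]=J_i+x^\top P_ix+\ell_i(x,u). \tag{2}$$

**Lemma II.1 (Excess cost is average loss).** If $J<\infty$, then

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\ell(t)-\frac{CJ}\tau\ \le\ \mathcal E\ \le\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\ell(t)+\frac{CJ}\tau .$$

*Proof.* Sum (2) along the trajectory. The quadratic terms telescope, except for the terms $\mathbb E\,x_t^\top(P_{\sigma_t}-P_{\sigma_{t-1}})x_t$. Given $\sigma_{t-1}$, the mode $\sigma_t$ is independent of $x_t$, so each is at most $C\mathbb E\|x_t\|^2/\tau$ in absolute value. The long-run average of $\mathbb E\|x_t\|^2$ is at most $CJ$. For the upper bound, drop the terminal term. For the lower bound, use a sequence of horizons along which $\mathbb E\|x_T\|^2$ is bounded. ∎

The proof also applies to controllers that observe $\sigma_t$. The law $u_t=K_{\sigma_t}x_t$ has zero loss, and it keeps $\mathbb E\,x_t^\top P_{\sigma_t}x_t$ bounded for large $\tau$. Hence the optimal excess cost with an observed mode is $O(1/\tau)$. Anything larger is the price of detection.

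For $i,j\in\mathcal P$, put $F_{ij}=A_j+B_jK_i$, $D_{ij}=F_{ij}-F_{ii}$ and $B_{ij}=B_j-B_i$. Then

$$(\Theta_j-\Theta_i)z=D_{ij}x+B_{ij}(u-K_ix). \tag{3}$$

**Definition II.2 (Silent and visible switches).** The switch from $i$ to $j\ne i$ is *silent* if $D_{ij}=0$, and *visible* otherwise. We write $\mathcal S_i=\{j\ne i:D_{ij}=0\}$.

To solve Problem 1, we first study the cost of detecting each kind of switch in Section III. Section IV shows that no controller avoids these costs, and Section V constructs a controller that pays no more.

## III. Mode detection

Fix the mode $i$ that is active before a switch. The likelihood ratio $\Lambda^j_{s,t}$ of mode $j$ against mode $i$ on $[s,t)$ is given by

$$\ln\Lambda^j_{s,t}=\frac12\sum_{s\le k<t}\big(\|x_{k+1}-\Theta_iz_k\|^2-\|x_{k+1}-\Theta_jz_k\|^2\big),$$

so it equals one for $t\le s$. We use two elementary facts. First, if $F$ is Schur stable and $\zeta_{t+1}=F\zeta_t+d_t$, then

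$$\sum_{a\le t\le b}\|\zeta_t\|^2\le C\Big(\|\zeta_a\|^2+\sum_{a\le t<b}\|d_t\|^2\Big). \tag{4}$$

Second, for a finite family of nonzero matrices $D$, there is $\rho<1$ such that, for every vector $d$,

$$\mathbb E\exp\big(-\tfrac18\|d+Dw_t\|^2\big)\le\det(I+\tfrac14DD^\top)^{-1/2}\le\rho. \tag{5}$$

### A. Visible switches

Let the switch from $i$ to $j$ be visible, and extend the noise to negative times. The *passive trajectory* results from keeping the gain $K_i$ through a switch at time $0$:

$$\xi_t=\sum_{k\ge0}F_{ii}^kw_{t-1-k}\quad(t\le0),\qquad \xi_{t+1}=F_{ij}\xi_t+w_t\quad(t\ge0).$$

The information gathered by time $t$ is $S_t=\frac12\sum_{0\le s<t}\|D_{ij}\xi_s\|^2$. Let $T(h)=\min\{t:S_t\ge h\}$, and define

$$G_{ij}(h)=\sum_{0\le t<T(h)}\ell_j(\xi_t,K_i\xi_t),\qquad g_{ij}(h)=\mathbb E\,G_{ij}(h).$$

Thus $g_{ij}(h)$ is the cost of waiting for $h$ units of information. We do not assume that $F_{ij}$ is stable. In the rest of this subsection we drop the indices of $D$, $G$ and $g$.

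**Lemma III.1 (Cost of waiting).** For $h\ge2$ and $0<\delta\le1/2$:

(i) $\mathbb E\,G(h)^2\le Ch^2$ and $ch\le g(h)\le Ch$;

(ii) $g((1+\delta)h)-g((1-\delta)h)\le C(\delta^{1/60}h+1)$.

*Proof.* (i) Write $T=T(h)$. By (5), $\mathbb P(T>t)\le e^{h/4}\rho^t$, and hence $\sum_t\mathbb P(T>t)^{1/2}\le Ch$. Since $F_{ij}=F_{ii}+D$ and $S_{T-1}<h$, (4) gives

$$G(h)\le C\Big(\|\xi_0\|^2+h+\sum_{0\le t<T}\|w_t\|^2\Big).$$

The event $\{T>t\}$ is independent of $w_{t-1}$ and $w_t$. Minkowski's inequality therefore gives both upper bounds. The same independence and $K_i\ne K_j$ give $g(h)\ge c\,\mathbb ET\ge c$. Applying (4) with $F_{ij}=F_{jj}+B_j(K_i-K_j)$, we get

$$h\le\mathbb ES_T\le C(1+g(h)+\mathbb ET)\le Cg(h).$$

(ii) Put $\alpha_t=\mathbb E\|\xi_t\|^2$, so that $1\le\alpha_{t+1}\le C\alpha_t$. For $t\ge1$, write $S_t=\sum_k\lambda_kN_k^2$, where the $N_k$ are independent standard normal variables and $\lambda_1\ge\lambda_2\ge\dots\ge0$. Stability of $F_{ii}$ and the bound $\mathbb E\|D\xi_s\|^2\ge c$ imply

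$$\sum_{0\le s<t}\alpha_s\le C\,\mathbb ES_t,\qquad \alpha_t\le C\max_{0\le s<t}\mathbb E\|D\xi_s\|^2\le C\lambda_1 .$$

Moreover, $\mathbb P(S_t\le2h)\le e\prod_k(1+\lambda_k/h)^{-1/2}\le e\,(h/\mathbb ES_t)^{1/2}$. For $b\ge1$, let $t_b$ be the first $t$ with $\sum_{0\le s<t}\alpha_s\ge bh$. Then

$$t_b\le\sum_{0\le t\le t_b}\alpha_t\le Cbh,\qquad \mathbb P(T(2h)>t_b)\le Cb^{-1/2}. \tag{6}$$

Conditioning on $N_2,N_3,\dots$ gives $\mathbb P(|S_t-h|\le\delta h)\le C(\delta h/\alpha_t)^{1/2}$. Markov's inequality gives $\mathbb P(\|\xi_t\|^2>\delta^{1/12}h)\le C\delta^{-1/6}(\alpha_t/h)^2$. Taking the geometric mean with weights $2/5$ and $3/5$, both events occur with probability at most $C\delta^{1/10}\alpha_t/h$.

Let $T_\pm=T((1\pm\delta)h)$. If $T_-<T_+$, then $|S_{T_-}-h|\le\delta h$. So (6), with $b=\delta^{-1/15}$, yields

$$\mathbb P\big(T_-<T_+,\ \|\xi_{T_-}\|^2>\delta^{1/12}h\big)\le C\delta^{1/30}.$$

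By (i), this event contributes at most $C\delta^{1/60}h$ to the difference in (ii). Outside it, either $T_-=T_+$ or $\|\xi_{T_-}\|^2\le\delta^{1/12}h$. In the latter case, the proof of (i), restarted at $T_-$, bounds the conditional mean of the increment by $C(\delta^{1/12}h+\delta h+1)$. ∎

**Corollary III.2 (Cost per unit of information).** If $F_{ij}$ is Schur stable and $X=F_{ij}XF_{ij}^\top+I$, then

$$\lim_{h\to\infty}\frac{g(h)}h=\frac{2\operatorname{tr}\big((K_i-K_j)^\top\Psi_j(K_i-K_j)X\big)}{\operatorname{tr}(D^\top DX)} .$$

If $n=1$ and $|F_{ij}|>1$, then $g(h)/h$ has no limit.

*Proof.* By Lemma III.1, $G(h)/h$ is uniformly integrable. The first claim then follows from the ergodic theorem.

In the scalar case, $G(h)$ is a constant multiple of $S_{T(h)}$. Put $\omega=\ln F_{ij}^2$. Then $e^{-\omega t}S_t\to Y^2$ almost surely, where $Y$ is a nondegenerate centered Gaussian variable. Along $h=e^{s+k\omega}$ with $k\to\infty$, it follows that $\mathbb ES_{T(h)}/h\to\mathbb E\varphi(\ln Y^2-s)$, where $\varphi(s)=\exp(s\bmod\omega)$. The periodic function $\varphi$ is not constant. The characteristic function of $\ln Y^2$ has no zeros, because the Gamma function has none. Comparing Fourier coefficients shows that the limit depends on $s$. ∎

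The next result transfers these estimates to any input that stays close to $K_ix$.

**Lemma III.3 (Comparison with the passive trajectory).** Fix $a>0$. With probability tending to one, $T(2L)\le L^{3/2}$ and the following holds for all $0\le t\le T(2L)$. Suppose that $\sigma=i$ on $[-2H,0)$, that $\sigma=j$ on $[0,t)$, that $\|x_{-2H}\|\le\tau$, and that $\|u_s-K_ix_s\|\le\tau^{-a}$ on $[-2H,t)$. Then, for $-H\le s\le t$,

$$\|\xi_s\|\le L,\qquad\|x_s-\xi_s\|\le\tau^{-a/2},\qquad|\ln\Lambda^j_{0,t}-S_t|\le2L^{2/3}.$$

*Proof.* Use (6) with $h=L$ and $b=L^{1/4}$, together with the inequalities of Markov and Doob. With probability tending to one, $T(2L)\le t_b\le CL^{5/4}$, $\|\xi_s\|\le L$ on $[-2H,t_b]$, and $|\sum_{0\le s<t}w_s^\top D\xi_s|\le L^{2/3}$ for all $t\le t_b$. Also, $\|F_{ij}^s\|^2\le\alpha_s\le CL^{5/4}$ for $s\le t_b$, since $\xi_0$ has covariance at least $I$.

The difference $x_s-\xi_s$ is driven only by $u_s-K_ix_s$. Its dynamics matrix is $F_{ii}$ before time $0$ and $F_{ij}$ afterwards. Since $\|F_{ii}^k\|\le e^{-cL^2}$ for $k\ge H$, the difference is $O(L^3\tau^{-a})$ on $[-H,t]$. By (3), $\ln\Lambda^j_{0,t}=S_t+\sum_{0\le s<t}w_s^\top D\xi_s+o(1)$. ∎

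### B. Silent switches

Now let $j\in\mathcal S_i$. Then $B_{ij}\ne0$, since otherwise the two modes, and hence their gains, would coincide. Let $\xi$ have the stationary law of $x^+=F_{ii}x+w$. Averaging (2) for modes $i$ and $j$ gives

$$\Delta_{ij}:=J_i-J_j=\mathbb E\,\ell_j(\xi,K_i\xi)>0. \tag{7}$$

So a silent switch always leads to a better mode, and missing it costs $\Delta_{ij}$ per step. To see the switch, one must apply $u=K_ix+v$ with $v\ne0$. By (3), the residual $y=x^+-\Theta_iz$ is then the output of the static channel

$$y=B_{ij}v+w,\qquad j\in\mathcal S_i\cup\{i\}. \tag{8}$$

**Definition III.4 (Probing schedule).** A *schedule* for mode $i$ is a cycle of finitely many *rounds*, say $N$, repeated with independent random seeds. In each round, inputs from a bounded set are applied to (8) until the schedule ends the round. The inputs and stopping decisions depend measurably on the seed and on the earlier outputs of the cycle. Under mode $i$, the length of each round must have an exponentially decaying tail. A round that never ends counts as a detection.

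The *effort* $\mathcal C$ is $1/N$ times the expected sum of $v^\top\Psi_iv$ over a cycle under mode $i$. Suppose that the mode changes to $j$ just before round $s$, and let $\mathcal D_{j,s}$ be the expected number of rounds started from then on. The *delay* is $\mathcal D_j=\frac1N\sum_s\mathcal D_{j,s}$. It must be finite for all $j\in\mathcal S_i$.

If one round is run every $M$ steps, we expect an average loss of $\mathcal C/M+(M/\tau)\sum_jq_{ij}\Delta_{ij}\mathcal D_j$. Minimizing over $M$ motivates the constant

$$\kappa_i=\inf_{\text{schedules}}2\Big(\mathcal C\sum_{j\in\mathcal S_i}q_{ij}\Delta_{ij}\mathcal D_j\Big)^{1/2}. \tag{9}$$

We set $\kappa_i=0$ if $\mathcal S_i$ is empty. Let $c_{ij}=2/\|B_{ij}\Psi_i^{-1/2}\|^2$. This is the least value of $v^\top\Psi_iv$ subject to $\frac12\|B_{ij}v\|^2=1$. Let $v_{ij}$ be a minimizer.

**Theorem III.5 (Value of optimal probing).** Suppose that $a_j\ge0$ and $\sum_{j\in\mathcal S_i}a_jB_{ij}^\top B_{ij}\preceq2\Psi_i$. Then

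$$2\sum_{j\in\mathcal S_i}\sqrt{a_jq_{ij}\Delta_{ij}}\ \le\ \kappa_i\ \le\ 2\sum_{j\in\mathcal S_i}\sqrt{c_{ij}q_{ij}\Delta_{ij}} .$$

In particular, $0<\kappa_i<\infty$ if $\mathcal S_i\ne\emptyset$. The upper bound is an equality if $|\mathcal S_i|=1$, and more generally if $B_{ij}\Psi_i^{-1}B_{ik}^\top=0$ for all distinct $j,k\in\mathcal S_i$.

*Proof.* For the upper bound, define the *elementary test* for $j$ with amplitude $\delta\le1$. It applies $\delta v_{ij}$ until the log-likelihood ratio of $j$ against $i$ is first nonpositive, after at least one step. Under mode $i$, this statistic is a random walk with steps $\mathrm N(-\delta^2,2\delta^2)$, so the length of the test has an exponential tail. Let $-O$ be its final value. By Wald's identities, the expected cost of the test is $c_{ij}\mathbb EO$, and under mode $j$ it never ends with probability

$$\beta(\delta)=1-\mathbb Ee^{-O}>0.$$

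Given the stopping time and the preceding path, $O$ is distributed as $X-a$ conditioned on $X\ge a$, where $a\ge0$ and $X\sim\mathrm N(\delta^2,2\delta^2)$. By log-concavity, $\mathbb E[X-s\mid X>s]\le\mathbb E[X\mid X>0]\le C\delta$ for $s\ge0$. Hence

$$\mathbb E(X-a)_+^2=2\int_a^\infty\mathbb E(X-s)_+\,ds\le C\delta\,\mathbb E(X-a)_+ .$$

It follows that $\beta(\delta)\ge\mathbb EO-\frac12\mathbb EO^2\ge(1-C\delta)\mathbb EO$.

Take $N=1$, and run the test for $j$ with probability $\pi_j$ proportional to $(q_{ij}\Delta_{ij}/c_{ij})^{1/2}$. Then $\mathcal C=\mathbb EO\sum_j\pi_jc_{ij}$ and $\mathcal D_j\le1/(\pi_j\beta(\delta))$. Letting $\delta\to0$ gives the upper bound.

For the lower bound, run any schedule under mode $i$. Let $\Lambda_k$ be the likelihood ratio of round $k$ for $j$ against $i$. Set $\phi_1=1$ and $\phi_{k+1}=1+\phi_k\Lambda_k$, so that $\phi_k=\sum_{s\le k}\prod_{s\le l<k}\Lambda_l$. The mean of the $s$th term is the probability that round $k$ is started after a change just before round $s$. Therefore $\mathbb E\phi_k\le k$, and $\sum_{k\le T}\mathbb E\phi_k\le T\mathcal D_j$ whenever $N$ divides $T$. Furthermore,

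$$\ln\phi_{k+1}-\ln\phi_k-\ln\Lambda_k=-\ln(1-1/\phi_{k+1})\ge1/\phi_{k+1}.$$

Let $\mathcal I_j$ be $1/N$ times the expected sum of $\frac12\|B_{ij}v\|^2$ over a cycle. Summing the last inequality and using Jensen's inequality gives $T\mathcal I_j+\ln(T+1)\ge T/\mathcal D_j-1$. Thus $\mathcal I_j\ge1/\mathcal D_j$, and so $\mathcal C\ge\sum_ja_j/\mathcal D_j$. The Cauchy–Schwarz inequality gives the lower bound. In the stated equality cases, $a_j=c_{ij}$ is feasible. ∎

## IV. Lower bounds for arbitrary controllers

The two costs found above suggest the rates

$$\mathcal E_{\rm v}(\tau)=\frac1\tau\sum_{i\ne j}\nu_iq_{ij}\,g_{ij}(\ln\tau),\qquad\mathcal E_{\rm s}(\tau)=\frac1{\sqrt\tau}\sum_i\nu_i\kappa_i .$$

**Theorem IV.1 (Unavoidable excess cost).** Let Assumptions 1 and 2 hold. If no switch is silent, then $\mathcal E^*\ge(1-o(1))\mathcal E_{\rm v}$. If some switch is silent, then $\mathcal E^*\ge(1-o(1))\mathcal E_{\rm s}$.

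*Proof.* Consider one controller for each $\tau$. We may assume that $\mathcal E\le\mathcal E_{\rm v}$ in the first case and $\mathcal E\le\mathcal E_{\rm s}$ in the second. Take $W=2H$ in the first case and $W=\lceil\tau^{3/4}\rceil$ in the second.

*A typical time.* Put $\bar\ell=\mathcal E+C/\tau$. By Lemma II.1, there is a horizon $T>2W$ with

$$\sum_{t<T}\mathbb E\ell(t)\le(T-2W)\bar\ell,\qquad\sum_{t<T}\mathbb E\|x_t\|^2\le C(T-2W). \tag{10}$$

Choose a time $\theta$ uniformly in $[W,T-W)$, independently of everything else, and relabel it as time $0$. Then $\mathbb E\ell(t)\le\bar\ell$ and $\mathbb E\|x_t\|^2\le C$ for $|t|\le W$.

Let $\mathbb P_i$ be the law conditioned on $\sigma=i$ throughout $[-W,W]$. For $0\le s\le W$, let $\mathbb P^s_{ij}$ be the law conditioned on $\sigma=i$ on $[-W,s)$ and $\sigma=j$ on $[s,W]$. Uniformly in $s$, these events have probabilities $(1+o(1))\nu_i$ and $(1+o(1))\nu_iq_{ij}/\tau$.

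Let $\mathcal G_t$ be generated by $\theta$, the seed and the states up to time $t$. By the Markov property, $\mathbb P^s_{ij}$ has density $\Lambda^j_{s,t}$ with respect to $\mathbb P_i$ on $\mathcal G_t$. With $v_t=u_t-K_ix_t$, we have

$$\mathbb E_i\|v_t\|^2\le C\bar\ell,\qquad\mathbb E_i\|x_t\|^2\le C\qquad(|t|\le W). \tag{11}$$

*No silent switch.* Fix $\delta\in(0,1/4)$. Since $\bar\ell\le CL/\tau$, a change of measure in (11) gives

$$\mathbb E^0_{ij}\big[\|v_t\|^2\,\mathbf 1\{\Lambda^j_{0,t}\le\tau^{1-\delta}\}\big]\le CL\tau^{-\delta}.$$

Hence, with $\mathbb P^0_{ij}$-probability tending to one, $\|x_{-W}\|\le\tau$, and $\|v_t\|\le\tau^{-\delta/3}$ at every $|t|\le W$ for which $\Lambda^j_{0,t}\le\tau^{1-\delta}$. This includes all $t\le0$.

Intersect with the event of Lemma III.3, and argue by induction on $t<T((1-2\delta)L)$. If the bound on $v$ holds before $t$, then $\ln\Lambda^j_{0,t}\le S_t+2L^{2/3}\le(1-\delta)L$, so it also holds at $t$. The controller therefore follows the passive trajectory, and

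$$\sum_{t=0}^W\ell(t)\ge G_{ij}((1-2\delta)L)-o(1).$$

By Lemma III.1(i), the $\mathbb P^0_{ij}$-mean of the left side is at least $g_{ij}((1-2\delta)L)-o(L)$. Each original time has at most one most recent switch, so averaging over $\theta$ counts no loss twice. By (10),

$$\bar\ell\ge\frac{1-o(1)}\tau\sum_{i\ne j}\nu_iq_{ij}\,g_{ij}((1-2\delta)L).$$

Let $\delta\to0$ and use Lemma III.1.

*Some silent switch.* Put $\phi^j_t=\sum_{s=0}^t\Lambda^j_{s,t}$. Summing over the time of the switch gives, for $0\le t<W$,

$$\bar\ell\ge(1-o(1))\sum_i\nu_i\,\mathbb E_i\Big[v_t^\top\Psi_iv_t+\frac1\tau\sum_{j\in\mathcal S_i}q_{ij}\,\phi^j_t\,\ell_j(z_t)\Big]. \tag{12}$$

Fix $i$ with $\mathcal S_i\ne\emptyset$, and fix $b\ge1$. Let $U=b\sqrt\tau$ and $\Phi_j=\frac1W\sum_{0\le t<W}\mathbb E_i\min(\phi^j_t,U)$.

We first remove the state from (12). For a fixed integer $k$, let $Y_t=\frac1k\sum_{0\le s<k}\Lambda^j_{t,t+s}\ell_j(z_{t+s})$. Since $\phi^j_{t+s}\ge\phi^j_t\Lambda^j_{t,t+s}$,

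$$\sum_{t=0}^{W-1}\phi^j_t\ell_j(z_t)\ge\sum_{t=0}^{W-k}\Big[\Delta_{ij}\min(\phi^j_t,U)-U(\Delta_{ij}-Y_t)_+\Big].$$

By (11), $x_t$ differs from the stationary solution of $\xi_{t+1}=F_{ii}\xi_t+w_t$ by $o(1)$ in mean square. By (8) and (11), $\Lambda^j_{t,t+s}\to1$ in probability. Both statements hold under $\mathbb P_i$, uniformly for $0\le t\le W-k$. By (7) and the ergodic theorem, $\sup_t\mathbb E_i(\Delta_{ij}-Y_t)_+$ therefore tends to zero as first $\tau\to\infty$ and then $k\to\infty$. Consequently,

$$\frac1W\sum_{t=0}^{W-1}\mathbb E_i[\phi^j_t\ell_j(z_t)]\ge\Delta_{ij}\Phi_j-o(\sqrt\tau). \tag{13}$$

Next we turn the controller into a schedule with $W$ rounds. Under $\mathbb P_i$, the input $v_t$ is a function of $w_0,\dots,w_{t-1}$ and of the data generating $\mathcal G_0$. Use these data as the seed, and use the outputs of (8) in place of the noise. Replace $v_t$ by zero whenever its norm exceeds a large bound. This does not increase the effort. By dominated convergence, the bound can be chosen so that each $\Phi_j$ increases by at most one.

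Let $\beta=\beta(1)$, and start with weights $\psi^j_0=1$ for $j\in\mathcal S_i$. Round $t$ does the following.

1. It applies $v_t$ and multiplies each weight by the likelihood ratio of that step.
2. While some weight $\psi^j$ exceeds $U$, it runs the elementary test for $j$ with amplitude one and multiplies $\psi^j$ by $1-\beta$.
3. It adds one to each weight, which gives $\psi^j_{t+1}$.

The last round also runs $\lceil\beta^{-1}\ln(2W)\rceil$ elementary tests for each $j$. The outputs of the elementary tests serve only to stop them. The number of tests in a round has a Gaussian tail, so the round lengths have exponential tails under mode $i$.

Step 1 preserves the mean of a weight, and each test in step 2 removes at least $\beta U$ from it. So step 2 runs, on average, at most $W/(\beta U)$ tests for $j$ per cycle. Thus

$$\mathcal C\le\frac1W\sum_{t=0}^{W-1}\mathbb E_i[v_t^\top\Psi_iv_t]+\frac CU+\frac{CL}W .$$

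After a change to $j$, each test for $j$ ends with probability $1-\beta$, independently. By a change of measure for step 1, the probabilities of reaching round $t$, summed over the change points $s\le t$, are at most $\mathbb E_i\psi^j_t$. Also, $\psi^j_t\le\min(\phi^j_t,U)+1$. A change survives the end of a cycle with probability at most $1/(2W)$, so later cycles add at most one to the delay. Altogether, $\mathcal D_j\le\Phi_j+3$.

By (9), $\kappa_i/\sqrt\tau\le\mathcal C+\tau^{-1}\sum_jq_{ij}\Delta_{ij}\mathcal D_j$. Averaging (12) over $t$ and using (13), we conclude that $\liminf\sqrt\tau\,\bar\ell\ge\sum_i\nu_i\kappa_i-C/b$. Let $b\to\infty$. ∎

## V. Optimal regulation via an online switched controller

### A. Switched controller design

As in [1], the modes are estimated before online operation.

**Assumption 3 (Initialization step).** Matrices $Z_i$ are available with $\|Z_i-\Theta_i\|\le r$ for all $i$, where $r\le\tau^{-1/4}$.

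For example, the $Z_i$ can be the centers of the sets of consistent systems in [1, Sec. IV-B], with $r$ their largest radius. We regard them as fixed. Let $\tilde K_i$ be the optimal gain of the model $Z_i$. The optimal gain is locally Lipschitz on stabilizable pairs [22], so $\|\tilde K_i-K_i\|\le Cr$.

For each $i$ with $\mathcal S_i\ne\emptyset$, fix a schedule that does not depend on $\tau$. Denote its effort and delays by $\mathcal C^i$ and $\mathcal D^i_j$, and put

$$M_i=\Big\lceil\Big(\tau\,\mathcal C^i\Big/\sum_{j\in\mathcal S_i}q_{ij}\Delta_{ij}\mathcal D^i_j\Big)^{1/2}\Big\rceil .$$

Fix also a vector $\bar v$ with $B_{ij}\bar v\ne0$ for every silent switch. From now on, constants may depend on these choices.

> *Informal description:* The controller works in epochs. In each epoch it holds an estimate of the mode, applies the corresponding gain, and compares the recent data with the other modes. If a silent switch is possible, it also runs occasional rounds of probing. An alarm ends the epoch. After a long epoch, the controller adopts the best-fitting mode. After a short one, it tries the next mode in cyclic order.

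**Algorithm 1 (An epoch with estimate $i$, starting at time $t_0$).**

If $\mathcal S_i=\emptyset$, set $v_t=0$ throughout. Otherwise, set $v_t=\bar v$ during the first $H$ steps, called the *start-up*, and divide the epoch into *slots* of $M_i$ steps. The last $H$ steps of each slot are reserved for the next round of the schedule, which reads $y^i_t$ as its output. At all other times, $v_t=0$.

For $t=t_0,t_0+1,\dots$:

1. Apply $u_t=\tilde K_ix_t+v_t$ and measure $x_{t+1}$.
2. For each $j$, compute $y^j_t=x_{t+1}-Z_jz_t$ and the score
$$\chi^j_t=\tfrac12\|y^i_t\|^2-\tfrac12\|y^j_t\|^2-\tau^{-1/8}\|z_t\|^2.$$
3. Raise a *score alarm* at time $t+1$ if $\sum_{k=s}^t\chi^j_k\ge L+\ln L$ for some $j\ne i$ and some $s$ with $\max(t_0,t+1-H)\le s\le t$.
4. Raise a *probing alarm* at time $t+1$ if step $t$ belongs to a round, and either it is the $H$th step of that round or $\|x_t\|>L$.
5. On an alarm, start a new epoch at time $t+1$. If the old epoch lasted more than $H$ steps, the new estimate is a mode $j\ne i$ with the largest sum in step 3. Otherwise it is $i+1$ modulo $p$.

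The first epoch has estimate $1$. The last term of the score absorbs the estimation error. If no switch is silent, the algorithm never probes and needs only $Q$, $R$, $\tau$ and the $Z_i$.

### B. Stability of the closed-loop system

**Definition V.1 (Regular times).** Given a constant $C_0$, a time $t\ge20H$ is *regular* if the following hold on $I_t=[t-9H,t+9H]$.

(R1) There are at most $C_0$ switches and alarms, and $\|x_k\|^2+\|w_k\|^2\le C_0L$ for all $k\in I_t$.

(R2) Let $[a,b)\subset I_t$ lie in one epoch with estimate $i$, and let $\sigma\equiv j\ne i$ on $[a,b)$. Suppose that on this interval either $v\equiv\bar v$, or $v\equiv0$ and $D_{ij}\ne0$. Then $\sum_{a\le k<b}(1+\|x_k\|^2)\le C_0L$.

**Lemma V.2 (Stability and regularity).** Let Assumptions 1–3 hold, and let $\tau$ be large. Under Algorithm 1, $\sup_t\mathbb E\|x_t\|^4\le CL^2$. Moreover, for a suitable $C_0$, each $t\ge20H$ is regular with probability at least $1-\tau^{-3}$.

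The proof is given in the Appendix. It allows switches during start-ups, during rounds, and before an earlier switch has been detected.

### C. Optimality of the closed-loop system

We can now state the main result.

**Theorem V.3 (Optimal cost of mode detection).** Let Assumptions 1 and 2 hold, and let $\tau\to\infty$.

(i) If no switch is silent, then $c\ln\tau/\tau\le\mathcal E^*(\tau)\le C\ln\tau/\tau$. If, moreover, $F_{i1},\dots,F_{ip}$ are distinct for each $i$, then

$$\mathcal E^*(\tau)=\frac{1+o(1)}\tau\sum_{i\ne j}\nu_iq_{ij}\,g_{ij}(\ln\tau).$$

In both statements, Algorithm 1 attains the bound if Assumption 3 holds with $r^2=o(\ln\tau/\tau)$.

(ii) If some switch is silent, then

$$\mathcal E^*(\tau)=\frac{1+o(1)}{\sqrt\tau}\sum_i\nu_i\kappa_i .$$

If $|\mathcal S_i|\le1$ for all $i$, then

$$\sum_i\nu_i\kappa_i=\sum_i\sum_{j\in\mathcal S_i}\nu_i\,\frac{\sqrt{8q_{ij}(J_i-J_j)}}{\|(B_j-B_i)\Psi_i^{-1/2}\|}.$$

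For every $\delta>0$, and for sets $\mathcal S_i$ of any size, there are schedules with which Algorithm 1 has $\mathcal E\le(1+\delta+o(1))\mathcal E^*(\tau)$, provided that Assumption 3 holds with $r^2=o(\tau^{-1/2})$. These schedules depend on the true modes but not on $\tau$.

The proof is given in the Appendix. For $p=2$, the additional condition in (i) is the same as the absence of silent switches, so the theorem gives the exact asymptotics in every case.

The two parts give different answers to the input design question of [1]. Under the additional condition in (i), probing would shorten detection. However, a controller cannot afford to probe until the evidence is nearly sufficient without it. In (ii), probing is necessary. In the explicit case, the optimum is approached by weak tests, each of which almost always misses the switch.

## VI. Examples

We illustrate both regimes with scalar systems that have two modes.

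*Reversal of the control direction.* Let $A_1=A_2=a\ge1$, $B_1=1$ and $B_2=-1$. Then $K_2=-K_1>0$, both switches are visible, and $F_{12}=F_{21}=a-K_1>1$. By symmetry, $g_{12}=g_{21}$. Theorem V.3 and Corollary III.2 show that $\tau\mathcal E^*(\tau)/\ln\tau$ stays between two positive constants but has no limit. After a switch, the evidence grows geometrically. The amount by which it overshoots the level $\ln\tau$ therefore affects the cost to first order.

*Failure and repair of an actuator.* Let $A_1=A_2=a$ with $0<|a|<1$, $B_1=0$ and $B_2=1$. Then $K_1=0$ and $K_2\ne0$. A failure is visible. A repair is silent, because the optimal controller does not use a failed actuator. Since $\Psi_1=R$,

$$\mathcal E^*(\tau)=(1+o(1))\,\nu_1\sqrt{8Rq_{12}(J_1-J_2)/\tau}.$$

To first order, the entire cost of not observing the mode comes from repairs.

## VII. Conclusions

We have studied the least quadratic cost of mode detection under Gaussian noise and slow Markov switching, for stabilizable modes with distinct optimal gains and positive switching rates. The cost is of order $\ln\tau/\tau$ when every switch is visible, and of order $1/\sqrt\tau$ otherwise. We obtained exact asymptotics in the second case, and in the first when each optimal gain separates all modes. In both settings, a controller that alternates between regulation and detection approaches them.

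Two questions remain within this model. One is the leading term when no switch is silent but two visible switches from the same mode produce the same closed loop. The other is a closed form for $\kappa_i$ when one input reveals several silent switches. Extensions to arbitrary bounded noise and to output measurements are not treated here.

## Appendix

A time is *matched* if the estimate equals the active mode. A score alarm is *false* if it is triggered by an interval of matched times. A *shock* is a switch or a false alarm. Let $\mathcal N(s,t)$ and $\mathcal A(s,t)$ count the shocks and the alarms in $(s,t]$.

### Proof of Lemma V.2

*Counting shocks.* At a matched time with estimate $i$, the conditional mean of $\exp\chi^j_t$ is

$$\exp\big(z_t^\top(Z_j-Z_i)^\top(\Theta_i-Z_i)z_t-\tau^{-1/8}\|z_t\|^2\big)\le1 .$$

Condition on the whole signal $\sigma$ and on the past at time $s$. By the maximal inequality for nonnegative supermartingales, an interval starting at $s$ triggers a false alarm with probability at most $p/(\tau L)$. Intervals in different epochs are disjoint, so these bounds multiply. Similarly, $k$ prescribed times are all switching times with probability at most $(C/\tau)^k$. Summing over the possible times gives

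$$\mathbb E\binom{\mathcal N(s,t)}k\le\frac1{k!}\Big(\frac{C(t-s+H)}\tau\Big)^k. \tag{14}$$

*Counting alarms.* Consider $p$ consecutive epochs that contain no switch and last at most $H$ steps each. Their estimates run through all modes, so one of them ends with a false alarm. Therefore

$$\mathcal A(s,t)\le p\big(\mathcal N(s,t)+(t-s)/H+1\big). \tag{15}$$

*Bounding the state.* As in [1], we use the Lyapunov functions $V_i(x)=(x^\top P_ix)^{1/2}$. Suppose that the estimate is $i$ and that there is no alarm at time $t+1$. Then $\sigma_t=i$ or $\chi^{\sigma_t}_t<L+\ln L$. In either case, $\|y^i_t\|\le\|w_t\|+C\sqrt L+o(1)\|x_t\|$. Since $x_{t+1}=F_{ii}x_t+y^i_t+O(r\|x_t\|+1)$, there is a constant $\lambda\in(0,1)$ with

$$V_i(x_{t+1})\le\lambda V_i(x_t)+C(\sqrt L+\|w_t\|).$$

At an alarm, this inequality holds with the new estimate on the left and with $\lambda$ replaced by a constant $\mu\lambda$, where $\mu\ge1$. Hence

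$$\|x_t\|\le C\mu^{\mathcal A(s,t)}\lambda^{t-s}\|x_s\|+C\sum_{s\le k<t}\mu^{\mathcal A(k,t)}\lambda^{t-k}(\sqrt L+\|w_k\|). \tag{16}$$

By (14) and (15), $\mathbb E\mu^{8\mathcal A(k,t)}\le C(1+o(1))^{t-k}$. Taking $s=0$ and applying the inequalities of Minkowski and Hölder gives the moment bound.

*Property (R1).* Except with probability $o(\tau^{-3})$, the interval $[t-10H,t+9H]$ contains at most three shocks, $\|w_k\|^2\le CL$ on it, and $\|x_{t-10H}\|\le\tau$. Since $\lambda^H\tau\to0$, (15) and (16) give (R1).

*Property (R2).* Fix $i$, $j$ and $v$ as in (R2), and put $d_k=D_{ij}x_k+B_{ij}v$. On a fixed interval of length $l$, each of the following fails with probability at most $\tau^{-4}$:

$$\sum w_k^\top d_k\ge-\tfrac14\sum\|d_k\|^2-8L,\qquad\sum\|d_k\|^2\ge cl-32L,\qquad\sum\|w_k\|^2\le C(l+L).$$

The first follows from the martingale $\exp\sum(-\frac12w_k^\top d_k-\frac18\|d_k\|^2)$. The second follows from (5) if $D_{ij}\ne0$, and from $B_{ij}\bar v\ne0$ otherwise. The third is a chi-square bound. Except with probability $o(\tau^{-3})$, all three hold on every subinterval of $I_t$.

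Let $[a,b)$ be as in (R2), with $b-a\le H$. By (3) and (R1), on this interval

$$\chi^j_k=\tfrac12\|d_k\|^2+w_k^\top d_k+O(\tau^{-1/8}L).$$

The scores on $[a,b-1)$ caused no alarm. The three inequalities give, in turn, $\sum\|d_k\|^2\le CL$, $b-a\le CL$ and $\sum\|w_k\|^2\le CL$, with sums over $[a,b-1)$. Now apply (4) to $x_{k+1}=F_{ii}x_k+d_k+w_k+O(1)$. Finally, a longer interval would contain one of length $H>CL$, which is impossible. ∎

### Proof of Theorem V.3

Theorem IV.1 supplies the lower bounds, and Theorem III.5 supplies the explicit constant. It remains to bound the excess cost of Algorithm 1. Taking $r=0$ then bounds $\mathcal E^*$.

The *frequency* of a random set of times is the upper limit of its expected proportion of $[0,T)$. Its *contribution* is defined in the same way, with each time weighted by $\ell(t)$. By Lemma V.2 and the Cauchy–Schwarz inequality, the times within $9H$ of an irregular time contribute $O(L\sqrt{H/\tau^3})=o(1/\tau)$. We discard them.

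The terms $Cr^2\|x_t\|^2$ that arise below contribute at most $Cr^2J$. Lemma V.2 gives $J<\infty$, so the bounds below and Lemma II.1 imply $J=O(1)$. Those terms, and the error in Lemma II.1, are therefore negligible under the stated conditions on $r$.

**Part (i).** Here $v\equiv0$, and the loss at a matched time is at most $Cr^2\|x_t\|^2$.

*Recovery.* Suppose that $[t-2H,t]$ lies in the window of a regular time and that $(t-2H,t]$ contains no shock. We claim that $t$ is matched. By (R2), each epoch with a wrong estimate occupies at most $C_0L$ of these steps. If the epoch in progress at $t-2H$ has the right estimate, then it ends by time $t-H$ or continues through $t$, since an alarm in between would be false. If that epoch ends, the cyclic rule reaches the right estimate within $pC_0L<H$ further steps. Only a false alarm could end the resulting epoch. This proves the claim.

Every remaining unmatched time thus lies in $[\theta,\theta+2H)$ for some regular shock time $\theta$. Let $Y_\theta$ be the total loss at the unmatched times of this interval. By (R1) and (R2), $Y_\theta\le CL$. False alarms have frequency at most $p/(\tau L)$, and so contribute $O(1/\tau)$. Switches contribute $O(L/\tau)$. This proves the order bound.

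*Detection.* Now assume that $F_{i1},\dots,F_{ip}$ are distinct for each $i$. Condition on a switch from $i$ to $j$ at $\theta$, and relabel $\theta$ as $0$. With probability $1-o(1)$, uniformly in $\theta$, this time is regular and there is no other shock in $I_0$. By the recovery claim, a single epoch with estimate $i$ then covers $[-2H,0]$.

Until the next alarm, $\|u_s-K_ix_s\|\le\tau^{-1/5}$, so Lemma III.3 applies. Up to that alarm or time $T(2L)$, the sums of scores differ by $o(1)$ from the corresponding sums of

$$\bar\chi^k_s=\tfrac12\|\xi_{s+1}-F_{ii}\xi_s\|^2-\tfrac12\|\xi_{s+1}-F_{ik}\xi_s\|^2 .$$

In particular, $\sum_{0\le s<t}\chi^j_s\ge S_t-3L^{2/3}$. For fixed $\delta\in(0,1/2)$, an alarm therefore occurs by time $T((1+\delta)L)\le H$. The loss up to this alarm is at most $G_{ij}((1+\delta)L)+o(1)$.

*Choice of the new mode.* For $k\notin\{i,j\}$, $t\ge1$ and $a<t$, put

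$$\Xi=\sum_{a\le s<t}\bar\chi^k_s-\sum_{0\le s<t}\bar\chi^j_s .$$

This is a sum of terms $w_s^\top D\xi_s-\frac12\|D\xi_s\|^2$ over $\min(a,0)\le s<t$. In each term, $D$ is one of $F_{ik}-F_{ii}$, $F_{ii}-F_{ij}$ and $F_{ik}-F_{ij}$, and hence is nonzero. The variable $\exp(\frac12\Xi+\frac18\sum\|D\xi_s\|^2)$ has mean one. By the Cauchy–Schwarz inequality and (5),

$$\mathbb Ee^{\Xi/4}\le\rho^{(t-\min(a,0))/2}.$$

This bound is summable over $k$, $a$ and $t$. So there is an almost surely finite $t_1$ such that $\Xi\le-1$ for all $k$, all $a$ and all $t\ge t_1$.

The same estimate shows that $\sum_{a\le s<0}\bar\chi^k_s\to-\infty$ as $a\to-\infty$, for every $k\ne i$. Hence the sums of $\bar\chi^k$ that end in $[0,t_1]$ have a finite supremum, whose law does not depend on $\tau$. With probability $1-o(1)$, the alarm thus comes after $t_1$ and selects $j$. Any further alarm in $I_0$ would be false.

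It follows that $Y_0\le G_{ij}((1+\delta)L)+1$ with conditional probability $1-o(1)$. Since $Y_0\le CL$ at regular times, these switches contribute at most

$$\frac{\nu_iq_{ij}}\tau\big(g_{ij}((1+\delta)L)+o(L)\big).$$

Let $\delta\to0$ and use Lemma III.1.

**Part (ii).** Consider a round with estimate $i$, active mode $j\in\mathcal S_i\cup\{i\}$ and $\|x_t\|\le L$. Then $y^i_t=B_{ij}v_t+w_t+O(rL)$, where the error does not depend on $w_t$. A cycle of $N$ slots has at most $NH$ steps in rounds. Conditionally on $\sigma$ and the past, we can therefore couple it step by step with the schedule run on (8). The coupling lasts until the cycle ends, an alarm occurs, or $\sigma$ leaves $\mathcal S_i\cup\{i\}$. It fails with probability $O(HrL)=O(\tau^{-1/5})$.

*Step 1: alarms.* A cycle that stays matched raises a probing alarm with probability $O(\tau^{-1/5})$, apart from alarms caused by $\|x_t\|>L$, which require an irregular time. Rounds have frequency $O(\tau^{-1/2})$, so these alarms have frequency $O(\tau^{-7/10})$.

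Consider $p$ consecutive epochs that contain no switch and begin at regular times. By (R2), those with a wrong estimate are short. So one of them has the right estimate, and it ends with a false alarm or with a probing alarm of the kind just counted. Hence all alarms together have frequency $O(\tau^{-7/10})$.

Call an undiscarded time $t$ *settled* if $(t-3H,t]$ contains no switch and no alarm. By (R1), the other undiscarded times contribute $O(LH\tau^{-7/10})=o(\tau^{-1/2})$. If $t$ is settled, then $[t-2H,t]$ contains at least $H/2$ consecutive steps with $v=0$. By (R2), the active mode is then the estimate $i$ or a member of $\mathcal S_i$.

*Step 2: undetected silent switches.* An $(i,j)$-*stay* is a maximal interval on which $\sigma\equiv j\in\mathcal S_i$, within an epoch with estimate $i$ and after its start-up. By (R2), a stay begins at a switch, at the end of a start-up that contains a switch, or at an irregular time. So stays begin with frequency $O(1/\tau)$.

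Since the delays of the schedule are finite, each full cycle under mode $j$ raises an alarm with probability at least $c$. Given the past at its beginning, a stay thus has expected length $O(\sqrt\tau)$ and contains $O(1)$ rounds on average. Together with Step 1, this shows that unmatched times have frequency $o(1)$.

*Step 3: cost of probing.* Consider the cycles with estimate $i$ that begin at a matched time. Unless it is interrupted by a switch or an alarm, such a cycle occupies $NM_i$ steps with $\sigma=i$. These cycles therefore begin with frequency at most

$$\frac{\nu_i}{NM_i}+O(\tau^{-7/10})=(1+o(1))\frac{\nu_i}{NM_i}. \tag{17}$$

By the coupling, the expected sum of $v^\top\Psi_iv$ over the rounds of such a cycle, up to its first switch, is at most $N\mathcal C^i+o(1)$. Every other matched step of a round follows a switch in the same cycle, so those steps have frequency $O(H/\tau)$. For fixed $\varepsilon>0$, the loss at a matched time is at most $(1+\varepsilon)v_t^\top\Psi_iv_t+C_\varepsilon r^2\|x_t\|^2$. Letting $\varepsilon\to0$ after $\tau\to\infty$, the settled matched times contribute at most

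$$(1+o(1))\sum_{i:\,\mathcal S_i\ne\emptyset}\nu_i\,\mathcal C^i/M_i. \tag{18}$$

*Step 4: time spent in stays.* Call a time *clean* if it lies in a cycle, is not its first step, is neither a start-up step nor a reserved step, and all earlier times of that cycle are matched. Whether $t$ is clean is determined before $\sigma_t$ is drawn.

If an earlier time of the current cycle is unmatched, then either $t-1$ is unmatched or a switch occurred in the last $NM_i$ steps. By Steps 1 and 2, the times in cycles that are not clean thus have frequency $o(1)$. Switches at such times have frequency $o(1/\tau)$. By Step 2, the stays that do not begin with a switch at a clean time occupy a fraction $o(\tau^{-1/2})$ of all times.

Consider a cycle counted in (17). Its first switch leads to $j$ and falls in slot $s$ with probability at most $M_iq_{ij}/\tau$. Given such a switch, the length of the resulting stay, counted only if the switch time is clean, has mean at most $M_i(\mathcal D^i_{j,s}+o(1))$. To see this, use the coupling for any fixed number of cycles, and use the geometric tail from Step 2 for the rest. Other alarms and further switches can only shorten the stay. Summing over $s$, the times in $(i,j)$-stays have frequency at most

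$$(1+o(1))\,\nu_iq_{ij}M_i\mathcal D^i_j/\tau. \tag{19}$$

*Step 5: cost of stays.* Consider the settled times $t$ in stays for which $[t-H,t]$ meets a round. By Step 2, they have frequency $O(H/\tau)$ and contribute $O(LH/\tau)$.

For every other settled time $t$ in an $(i,j)$-stay, the time $t-H$ lies in the same stay, and $v=0$ on $[t-H,t]$. Since $F_{ij}=F_{ii}$, (R1) gives

$$\ell(t)=\ell_j(\zeta_t,K_i\zeta_t)+o(1),\qquad\zeta_t=\sum_{0\le k<H}F_{ii}^kw_{t-1-k}.$$

The vector $\zeta_t$ is independent of the event that $t-H$ lies in an $(i,j)$-stay. By (7), $\mathbb E\,\ell_j(\zeta_t,K_i\zeta_t)\le\Delta_{ij}$. These times therefore contribute at most $\Delta_{ij}+o(1)$ times the quantity (19).

Adding (18), we obtain

$$\mathcal E\le(1+o(1))\sum_{i:\,\mathcal S_i\ne\emptyset}\nu_i\Big(\frac{\mathcal C^i}{M_i}+\frac{M_i}\tau\sum_{j\in\mathcal S_i}q_{ij}\Delta_{ij}\mathcal D^i_j\Big).$$

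By the choice of $M_i$, each bracket equals $(2+o(1))\big(\mathcal C^i\sum_jq_{ij}\Delta_{ij}\mathcal D^i_j/\tau\big)^{1/2}$. Choosing schedules within a factor $1+\delta$ of the infimum in (9) completes the proof. ∎
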